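# Mirror Langevin Monte Carlo Under Isoperimetry: a Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of Jiang's convergence theorem for the Euler–Maruyama discretization of mirror Langevin dynamics under a mirror log-Sobolev inequality. Consecutive dual iterates are joined by a random curve that is differentiable for positive time. One identity for its velocity and one matrix inequality then give the result, without stochastic calculus or concentration bounds. The argument needs weaker hypotheses. It also lowers the dependence on the Hessian stability parameter $M$, from $M^4$ to $M$ in the iteration count and from $M^2$ to $M$ in the bias.

## 1 Introduction

Sampling from a density $\pi=e^{-f}$ on $\mathbb R^d$ can be viewed as minimizing the KL divergence to $\pi$, and a log-Sobolev inequality (LSI) is then a gradient domination condition. In optimization, gradient domination makes inexact methods easy to analyze. One writes the velocity as the negative gradient plus a residual, and pays for the square of the residual. We show that the main theorem of Jiang [11, Theorem 1] can be proved in just this way.

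### 1.1 Mirror Descent and Mirror Langevin Monte Carlo

Let $\phi:\mathbb R^d\to\mathbb R$ be a mirror map with Fenchel conjugate $\phi^*$. Mirror descent takes gradient steps in the dual variable $y=\nabla\phi(x)$. Adding Gaussian noise adapted to the geometry gives the Euler–Maruyama (EM) scheme

$$
y_{k+1}=y_k-h\nabla f(x_k)+\sqrt{2h\nabla^2\phi(x_k)}\,z_{k+1},\qquad x_{k+1}=\nabla\phi^*(y_{k+1}), \tag{1}
$$

with independent $z_k\sim\mathcal N(0,I)$. In the notation of Section 3, Jiang's theorem says that $\tilde O(M^4\gamma^2d/\beta^2\delta)$ steps of (1) bring the KL divergence below $\delta+O(M^2\zeta^2d^2/\beta)$.

### 1.2 Outline of the Argument

The proof in [11] interpolates (1) by a diffusion and transfers it to the primal space with Itô's formula. It rewrites the result as a weighted Langevin dynamics, computes the divergence of a product of three Hessian factors, and controls the moving metric by $\chi^2$ concentration.

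We instead replace $h$ by $t$ in (1), keep the Gaussian vector fixed, and differentiate in $t$. The resulting curve has velocity of order $t^{-1/2}$, and the metric changes along it by order $t^{1/2}$. The change of metric enters only through the product of these two quantities, which stays bounded.

## 2 Related Work

Algorithm (1) was studied by Zhang, Peyré, Fadili and Pereyra [20], and the underlying diffusion by Chewi et al. [6]. Li, Tao, Vempala and Wibisono [13] obtained vanishing Wasserstein bias under contractivity and a modified self-concordance condition. Other algorithms for the same geometry appear in [1, 4, 5, 9]. Gu and Kim [10] extend Jiang's weighted-dynamics argument to a mean-field version of the scheme of [1]. We know of no proof of [11, Theorem 1] other than the original.

Our ingredients have precedents. Differentiating KL along one interpolated step is the method of Vempala and Wibisono [17, 19], which [11] also follows. The dual form of the LSI, and the suggestion that the analysis could be done there, are in [11, Appendix B]. Writing the velocity and score of a random curve as conditional expectations is the basis of stochastic interpolants [2], and the score formula is a form of Tweedie's [7].

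Conditional Gaussian scores were used for EM error bounds by Mou et al. [14]. Li, Wang and Wang [12] extend those bounds to multiplicative noise, on finite time intervals, by Malliavin calculus. Closest to our treatment of the metric is the Fokker–Planck analysis of Falk et al. [8], which also estimates an increment of the preconditioner times a conditional score.

What we add is identity (10), which organizes the error to match Jiang's assumptions. It also avoids a problematic step in the proof of [11, Proposition 2]. There the conditional density $\rho_{0|t}(x_0\mid x)$ is moved outside a divergence in $x$, which omits a term when the diffusion matrix depends on $x_0$. We use no result of [11] without proof.

## 3 Notation and Assumptions

**Notation.** We write $|w|$ for the Euclidean norm and $\|w\|_G^2=w^\top Gw$. The KL divergence is $H_\pi(\rho)=\int\rho\log(\rho/\pi)$, and $\rho_k$ is the law of $x_k$. Put

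$$
Q=\nabla^2\phi^*,\qquad F=f\circ\nabla\phi^*.
$$

At $y=\nabla\phi(x)$ we have $Q(y)=[\nabla^2\phi(x)]^{-1}$ and $\nabla F(y)=Q(y)\nabla f(x)$. With these substitutions, the five assumptions of [11] read as follows.

**Assumption 1** ($\zeta$-Self-Concordance). For all $y,u,v,w$,
$$|\nabla^3\phi^*(y)[u,v,w]|\le 2\zeta\|u\|_{Q(y)}\|v\|_{Q(y)}\|w\|_{Q(y)}.$$

**Assumption 2** ($\beta$-Mirror-Log-Sobolev). For every density $\rho$ with $\sqrt{\rho/\pi}$ locally Lipschitz,
$$2\beta H_\pi(\rho)\le \mathbb E_\rho\|\nabla\log(\rho/\pi)\|^2_{[\nabla^2\phi]^{-1}}.$$

**Assumption 3** ($L$-Relative Lipschitz). For all $y$, $\|\nabla F(y)\|_{Q(y)^{-1}}\le L$.

**Assumption 4** ($\gamma$-Relative Smooth). The potential is differentiable, and for all $y,y'$,
$$\|\nabla F(y)-\nabla F(y')\|_{Q(y')^{-1}}\le\gamma\|y-y'\|_{Q(y')}.$$

**Assumption 5** ($\alpha$-Strongly Convex). The map $\phi$ is three times differentiable and $\nabla^2\phi\succeq\alpha I$ with $\alpha>0$.

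Jiang sets $D=\sup_{u,v}|\nabla\phi(u)-\nabla\phi(v)|$ and $M=\exp(2\zeta D/\sqrt\alpha)$, with $M=1$ when $\zeta=0$. We need only the following consequences of that definition and of Assumption 3.

**Assumption S** ($M$-Hessian Stability). There is a finite $M\ge1$ with $Q(y)\preceq MQ(y')$ for all $y,y'$.

**Assumption 3′** (Moment Form of Assumption 3). The iterates satisfy $\mathbb E\|\nabla F(y_k)\|^4_{Q(y_k)^{-1}}\le L^4$ for all $k$.

To see that Jiang's $M$, when finite, satisfies Assumption S, let $y_s=y'+s(y-y')$. For $w\neq0$, Assumption 1 gives

$$
\Big|\frac{d}{ds}\log\|w\|_{Q(y_s)}\Big|\le\zeta\|y-y'\|_{Q(y_s)}. \tag{2}
$$

The right side is at most $\zeta D/\sqrt\alpha$, and is zero if $\zeta=0$. Now integrate over $s\in[0,1]$.

The weakening matters. Read literally, the original hypotheses cannot all hold with finite $M$, whereas the weaker ones admit nonquadratic mirror maps and multimodal targets. Appendix B proves both claims. The proofs below make no use of this degeneracy.

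## 4 Convergence Analysis

Until Corollary 1, we work under Assumptions 1, 2, 3′, 4, 5 and S.

### 4.1 Dual Coordinates: Mirror LSI and Change of Metric

The dual target $\nu=(\nabla\phi)_\#\pi$ has density

$$
\nu=e^{-F}\det Q. \tag{3}
$$

If $q=(\nabla\phi)_\#\rho$, then $q/\nu=(\rho/\pi)\circ\nabla\phi^*$. Hence $H_\nu(q)=H_\pi(\rho)$, and by the chain rule Assumption 2 becomes

$$
2\beta H_\nu(q)\le J(q):=\mathbb E_q\|\nabla\log(q/\nu)\|^2_{Q^{-1}}. \tag{4}
$$

Self-concordance enters through two deterministic bounds, proved in Appendix A.1.

**Lemma 1** (Change of Metric). *For all $y,y',w$,*

$$
\|(Q(y)-Q(y'))w\|_{Q(y)^{-1}}\le3\sqrt M\,\zeta\,\|y-y'\|_{Q(y')}\|w\|_{Q(y')}, \tag{5}
$$

$$
\|\nabla\log\det Q(y)\|_{Q(y)^{-1}}\le2\zeta d. \tag{6}
$$

### 4.2 EM-Discretized Process: Interpolation by a Differentiable Curve

Fix $k$ with $H_\pi(\rho_k)<\infty$. Let $Y_0=y_k$, $z=z_{k+1}$, $Q_0=Q(Y_0)$ and $g=Q_0^{-1/2}\nabla F(Y_0)$. For $0<t\le h$, consider the curve and its velocity

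$$
Y_t=Y_0+Q_0^{-1/2}\big(\sqrt{2t}\,z-tg\big),\qquad \dot Y_t=Q_0^{-1/2}\Big(\frac z{\sqrt{2t}}-g\Big). \tag{7}
$$

Then $Y_h=y_{k+1}$. Write $q_t$ for the density of $Y_t$, and put $Q_t=Q(Y_t)$ and $u_t=\nabla\log(q_t/\nu)(Y_t)$. The usual chain rule for KL divergence, justified in Appendix A.2, is

$$
\frac d{dt}H_\nu(q_t)=\mathbb E\langle u_t,\dot Y_t\rangle. \tag{8}
$$

Steepest descent in the metric $Q$ would have velocity $-Q_t^{-1}u_t$. The next lemma identifies the residual.

**Lemma 2** (Velocity and Residual). *Define*

$$
\xi_t=(Q_t-Q_0)\dot Y_t+\big[\nabla F(Y_t)-\nabla F(Y_0)\big]-\nabla\log\det Q(Y_t). \tag{9}
$$

*Then*

$$
Q_t\,\mathbb E[\dot Y_t\mid Y_t]=-u_t+\mathbb E[\xi_t\mid Y_t]. \tag{10}
$$

*Proof.* Given $Y_0$, the vector $Y_t$ has a Gaussian density $p_t(\cdot\mid Y_0)$ with covariance $2tQ_0^{-1}$. By (7), its score at $Y_t$ is

$$
S_t:=\nabla\log p_t(Y_t\mid Y_0)=-\frac{Q_0^{1/2}z}{\sqrt{2t}}=-Q_0\dot Y_t-\nabla F(Y_0).
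$$

Differentiating $q_t(y)=\mathbb E\,p_t(y\mid Y_0)$ in $y$ gives $\nabla\log q_t(Y_t)=\mathbb E[S_t\mid Y_t]$. By (3) and (9),
$$S_t-\nabla\log\nu(Y_t)=\xi_t-Q_t\dot Y_t.$$
Take the conditional expectation given $Y_t$. ∎

**Proposition 1** (One-Step Progress). *For any $h>0$, let $d_h=d+hL^2$ and $E_h=M(8\gamma^2hd_h+196\zeta^2d_h^2)$. Then*

$$
H_\pi(\rho_{k+1})\le e^{-\beta h}H_\pi(\rho_k)+(1-e^{-\beta h})E_h/\beta.
$$

*Proof.* Put $N=|z|+\sqrt{2h}\,|g|$. From (7),

$$
\|Y_t-Y_0\|_{Q_0}\le\sqrt{2t}\,N,\qquad\|\dot Y_t\|_{Q_0}\le N/\sqrt{2t}.
$$

Bound the first term of (9) by (5), the second by Assumptions 4 and S, and the third by (6):

$$
\|\xi_t\|_{Q_t^{-1}}\le3\sqrt M\zeta N^2+\gamma\sqrt{2Mh}\,N+2\zeta d.
$$

Since $\mathbb E|z|^4\le3d^2$ and $\mathbb E|g|^4\le L^4$, we have $\|N\|_{L^4}\le3^{1/4}\sqrt d+\sqrt{2h}\,L\le2\sqrt{d_h}$. Minkowski's inequality gives

$$
\tfrac12\mathbb E\|\xi_t\|^2_{Q_t^{-1}}\le\tfrac12\Big(14\sqrt M\zeta d_h+\gamma\sqrt{8Mhd_h}\Big)^2\le E_h.
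$$

Insert (10) into (8), then use Young's inequality and (4):

$$
\frac d{dt}H_\nu(q_t)=-J(q_t)+\mathbb E\langle u_t,Q_t^{-1}\xi_t\rangle\le-\tfrac12J(q_t)+E_h\le-\beta H_\nu(q_t)+E_h. \tag{11}
$$

Apply Grönwall's inequality on $[t,h]$ and let $t\downarrow0$, using $\liminf_{t\downarrow0}H_\nu(q_t)\le H_\nu(q_0)$ from Appendix A.2. ∎

**Theorem 1** (Convergence of EM). *Under Assumptions 1, 2, 3′, 4, 5 and S, for every $h>0$ and $k\ge0$,*

$$
H_\pi(\rho_k)\le e^{-\beta hk}H_\pi(\rho_0)+\frac M\beta\big(8\gamma^2hd_h+196\zeta^2d_h^2\big). \tag{12}
$$

*In particular, if $h\le\delta\beta/(44M\gamma^2d)$ and $k\ge(\beta h)^{-1}\log(11H_\pi(\rho_0)/\delta)$, then $H_\pi(\rho_k)\le\delta+R_h$, where*

$$
R_h=\frac M\beta\big(196\zeta^2d_h^2+8\gamma^2h\,(hL^2-4d)_+\big). \tag{13}
$$

*Whenever $hL^2\le4d$, we have $R_h\le4900M\zeta^2d^2/\beta$. At the largest allowed stepsize, the iteration count is $\tilde O(M\gamma^2d/\beta^2\delta)$.*

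*Proof.* We may assume $H_\pi(\rho_0)<\infty$. Induction on Proposition 1 gives (12). For the stated $k$, its first term is at most $\delta/11$. Since $d_h\le5d+(hL^2-4d)_+$, its second term is at most
$$40M\gamma^2hd/\beta+R_h\le10\delta/11+R_h.$$
Finally, $hL^2\le4d$ implies $d_h\le5d$. ∎

**Corollary 1** (Theorem 1 of [11]). *Under Assumptions 1–5, let $M=\exp(2\zeta D/\sqrt\alpha)$ and*

$$
0<h\le\min\Big(\frac1{2\zeta L},\ \frac1{16\zeta^2d},\ \frac D{\sqrt\alpha L},\ \frac{D^2}{4\alpha d},\ \frac M{6\beta},\ \frac{\delta\beta}{44M^3\gamma^2d}\Big).
$$

*After $k\ge\tilde\Omega(M/\beta h)$ iterations, $H_\pi(\rho_k)\le\delta+R_h$, with asymptotic bias $R_h=O(M^2\zeta^2d^2/\beta)$. When $h$ has the order of the last entry, this count is $\tilde\Omega(M^4\gamma^2d/\beta^2\delta)$.*

*Proof.* A positive stepsize requires $M<\infty$, so Assumptions S and 3′ hold by Section 3. As $M\ge1$, the conditions on $h$ and $k$ imply those of Theorem 1. The hidden factor is $\log(11H_\pi(\rho_0)/\delta)$, and Appendix A.3 bounds $H_\pi(\rho_0)$ for the initialization used in [11]. ∎

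*Remark.* The corollary follows the conventions of the proof in [11]. There the iteration count is $\tilde\Omega(M/\beta h)$ evaluated at the last stepsize, and the order of $R_h$ is read off as $h\to0$. Our bias bound is uniform over $hL^2\le4d$. The original proof also relies on this inequality, when it bounds $t^2L^2+2td$ by $6hd$. Formula (13) covers all other stepsizes. The first five stepsize restrictions are never used.

## 5 Discussion

The residual (9) shows where each part of the bound comes from. Its middle term is the familiar Euclidean discretization error. The other two terms vanish for quadratic $\phi$, and bounding them separately produces the bias that persists as $h\to0$. We do not claim that this bias is necessary, and we have not optimized the numerical constants. As in [11], finiteness of $M$ excludes barrier functions. The two alternative discretizations studied in that paper are not treated here.

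## A Proofs for Section 4

### A.1 Change of Metric

*Proof of Lemma 1.* Assume $y\ne y'$. Let $r=\zeta\|y-y'\|_{Q(y')}$ and $B=Q(y)^{1/2}Q(y')^{-1/2}$. We have

$$
Q(y)^{-1/2}\big(Q(y)-Q(y')\big)Q(y')^{-1/2}=B-B^{-\top}.
$$

So (5) amounts to $|\sigma-\sigma^{-1}|\le3\sqrt M\,r$ for every singular value $\sigma$ of $B$.

If $r\ge1/2$, Assumption S gives $|\sigma-\sigma^{-1}|\le\sqrt M\le2\sqrt M\,r$.

If $r<1/2$, we repeat the standard Hessian comparison [15]. Inequality (2) with $w=y-y'$ says that $s\mapsto1/\|y-y'\|_{Q(y_s)}$ is $\zeta$-Lipschitz. Hence the right side of (2) is at most $r/(1-sr)$. Integrating (2) for general $w$ gives $1-r\le\sigma\le(1-r)^{-1}$, so
$$|\sigma-\sigma^{-1}|\le(1-r)^{-1}-(1-r)\le3r.$$

For (6), take a $Q(y)$-orthonormal basis $e_1,\dots,e_d$. For every $w$,

$$
\langle\nabla\log\det Q(y),w\rangle=\sum_{i=1}^d\nabla^3\phi^*(y)[e_i,e_i,w]\le2\zeta d\,\|w\|_{Q(y)}.\qquad∎
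$$

### A.2 Regularity of the Interpolation

We verify two facts whose counterparts are implicit in [11]: the chain rule (8), with $H_\nu(q_t)$ locally absolutely continuous on $(0,h]$, and the limit at $t=0$. The constants $c,C>0$ here are independent of $t$ and do not enter the final bounds.

Write $V=-\log\nu$ and $\mathcal E(q)=\int q\log q$. We use two textbook results.

- **Herbst's theorem** [3, §5.4]. A probability measure satisfying a Euclidean LSI integrates $e^{c|y|^2}$ for some $c>0$.
- **The HWI inequality for Lebesgue measure** ([16]; [18, Corollary 20.13]). If $p,q$ are densities with finite second moments and $q$ is Lipschitz, then $\mathcal E(q)\le\mathcal E(p)+W_2(p,q)\|\nabla\log q\|_{L^2(q)}$.

Assumption S gives $cI\preceq Q\preceq CI$, so $\nu$ satisfies a Euclidean LSI. The entropy inequality and Herbst's theorem give
$$c\,\mathbb E|Y_0|^2\le H_\nu(q_0)+\log\int e^{c|y|^2}d\nu<\infty.$$
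By Assumption 4 and (6), $|\nabla V(y)|\le C(1+|y|)$. By (7),

$$
\|Y_t-Y_0\|_{L^2}\le C\sqrt t,\qquad\|\dot Y_t\|_{L^2}+\|S_t\|_{L^2}\le C/\sqrt t. \tag{14}
$$

**The chain rule.** Split $H_\nu(q_t)=\mathcal E(q_t)+\mathbb EV(Y_t)$. By (14) and Fubini's theorem, the second term is absolutely continuous on $[0,h]$, with derivative $\mathbb E\langle\nabla V(Y_t),\dot Y_t\rangle$.

For the first term, restrict $t$ to a compact subinterval of $(0,h]$. There the Gaussian mixture $q_t(y)$ is positive, bounded, Lipschitz in $y$ and $C^1$ in $(t,y)$, by differentiation under the expectation. The following functions are bounded in $L^2(q_t)$, uniformly on the subinterval:

- $\nabla\log q_t$, which is a conditional expectation of $S_t$.
- $\partial_t\log q_t$, which is a conditional expectation of $\partial_t\log p_t=(|z|^2-d)/(2t)-\langle z,g\rangle/\sqrt{2t}$.
- $\log q_t$, because $q_t\log^2q_t\le C(1+|y|^2)q_t+Ce^{-|y|/2}$. To see this, separate the cases $q_t\ge e^{-|y|}$ and $q_t<e^{-|y|}$.

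By Cauchy–Schwarz and Fubini, $\mathcal E(q_t)$ is absolutely continuous with derivative $\int(1+\log q_t)\,\partial_tq_t$. For $\psi\in C_c^1$, differentiating $\mathbb E\psi(Y_t)$ gives
$$\int\psi\,\partial_tq_t=\mathbb E\langle\nabla\psi(Y_t),\dot Y_t\rangle.$$
At a fixed $t$, take $\psi(y)=\chi(y/R)(1+\log q_t(y))$, where $\chi$ is a smooth cutoff equal to one near the origin. As $R\to\infty$, the $L^2$ bounds identify the derivative of $\mathcal E(q_t)$ as $\mathbb E\langle\nabla\log q_t(Y_t),\dot Y_t\rangle$. This proves (8), and hence (11), for almost every $t\in(0,h]$.

**The limit at zero.** HWI and (14) give

$$
H_\nu(q_t)\le H_\nu(q_0)+C\sqrt t+C\sqrt{tJ(q_t)}. \tag{15}
$$

By (14), $tJ(q_t)\le C$, so $H_\nu(q_t)$ is bounded on $(0,h]$. Integrating the first inequality in (11) now shows that $\int_0^hJ(q_t)\,dt<\infty$. Therefore $\liminf_{t\downarrow0}tJ(q_t)=0$, and (15) yields $\liminf_{t\downarrow0}H_\nu(q_t)\le H_\nu(q_0)$. ∎

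### A.3 Initialization

As in [11, Lemma 6], let $\rho_0=\mathcal N(x^*,I/\gamma)$ with $\nabla f(x^*)=0$. Since $Q\preceq I/\alpha$, Assumption 4 makes $\nabla F$ Lipschitz with constant $\gamma/\alpha$. The quadratic upper bound for $F$ at $\nabla\phi(x^*)$ gives

$$
H_\pi(\rho_0)\le\frac d2\log\frac\gamma{2\pi e}+f(x^*)+\frac\gamma{2\alpha}\,\mathbb E|\nabla\phi(x_0)-\nabla\phi(x^*)|^2.
$$

This is finite because Assumption S makes $\nabla\phi$ Lipschitz.

## B Properties of the Assumptions

This appendix is not needed for the proof.

**The literal hypotheses are degenerate.** Strong convexity makes $\nabla\phi$ surjective. Thus $D=\infty$, and $\exp(2\zeta D/\sqrt\alpha)$ is finite only under the convention for $\zeta=0$.

Moreover, for any finite stability constant, the pointwise Assumption 3 and (6) make $V$ globally Lipschitz. Then $\nu(y)\ge ce^{-C|y|}$, which contradicts Assumption 2 by Herbst's theorem. This is why we prove the result under Assumptions S and 3′.

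**The weaker hypotheses have examples.** For $0\le\varepsilon\le1$, take

$$
\phi^*(y)=\sum_i(y_i^2-\varepsilon\cos y_i),\qquad F(y)=\tfrac12|y|^2+W(y),\qquad f=F\circ\nabla\phi.
$$

Here $W$ is any smooth function that is bounded together with its first two derivatives, shifted by a constant to normalize $\pi$.

Then $I\preceq Q\preceq3I$, so Assumptions 1, 4, 5 and S hold with $\zeta=\varepsilon/2$, $\gamma=\mathrm{Lip}(\nabla F)$, $\alpha=1/3$ and $M=3$. By (3), the ratio of $\nu$ to the standard Gaussian density is bounded above and away from zero. Such perturbations preserve the LSI by the Holley–Stroock principle [3, §5.1], so Assumption 2 holds.

For $h\le1$, the conditional mean of $y_{k+1}$ has norm at most $(1-h/3)|y_k|+Ch$, and its conditional covariance is at most $2hI$. Expanding the fourth moment gives

$$
\mathbb E|y_{k+1}|^4\le(1-h/6)\,\mathbb E|y_k|^4+Ch.
$$

With a Gaussian start, Assumption 3′ therefore holds with $L$ independent of $h\in(0,1]$.
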